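# The Price of Scale-Free δ-Level Coherent State Synchronization under Bounded Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study δ-level coherent state synchronization of identical linear agents with full-state coupling, matched disturbances of unknown size, and measurement noise with a known bound $V$. We ask how the inputs must grow with the norm $H$ of the inverse Laplacian, which for a platoon is its length. For single integrators, bounded inputs suffice on all directed graphs if $\delta>4V$, and they do not if $\delta<4V$. If $2(K+1)V<\delta<2(K+2)V$ for an integer $K\ge1$, the optimal worst-case input amplitude is $H^{1/K}$ up to a logarithmic factor. For every stabilizable agent, every $\eta\in(0,1]$ and $\delta\ge cV/\eta^2$, we construct a protocol with inputs of order $H^{\alpha+\eta}$, where $\alpha\in[0,1]$ is read off the Jordan form of the agent. If $V>0$ and the disturbances act on all inputs, no protocol without additional communication has a worst-case exponent below $\alpha$. The proposed protocols are nonlinear and time-varying, and use no information about the graph or the disturbances.

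## I. Introduction

Synchronization of a multi-agent system (MAS) requires agents that sense only relative states to agree on a common trajectory. Vehicle platoons, power systems and networks of clocks are standard examples. Since such networks change in size and topology, one wants *scale-free* protocols, which are designed from the agent model alone.

Adaptive gains provide such protocols on directed graphs [3]. They can be made robust to bounded disturbances [4], with a residual error that depends on the network. Funnel coupling prescribes the error for scalar agents on undirected graphs [5]. Nojavanzadeh, Liu, Saberi and Stoorvogel [1] showed that, for stabilizable agents on any directed graph, the local disagreement can be brought below any level $\delta$ despite matched disturbances of unknown size. This was extended to output synchronization in [2].

These results leave two questions open.

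- *Measurement noise:* Remark 2 of [1] notes that noise of size $V$ precludes an accuracy below $2V$, and both [1] and [2] exclude noise. Which levels can a scale-free protocol attain?
- *Size of the inputs:* The gains in [1], [2] are finite on each graph, but no estimate is given. Large networks are known to limit linear feedback [6], [7] and homogeneous discrete-time feedback [8]. How strong must the actuators be if any causal feedback is allowed?

This paper makes two contributions. The size of a network is measured by the number $H$ defined in (1), and growth rates refer to the worst graph with a given $H$ and weighted in-degrees at most one.

1. For single integrators, the accuracy threshold for bounded inputs is $4V$. Above it, the optimal growth exponent is a step function of $\delta/V$. It equals $1$ on $(4,6)$, $1/2$ on $(6,8)$, $1/3$ on $(8,10)$, and so on. A scale-free protocol attains each exponent, and a centralized controller that knows the graph cannot improve it.
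2. For every stabilizable agent with matched disturbances, we obtain scale-free coherence at a fixed multiple of the noise level. When $V>0$ and the disturbances act on all inputs, the optimal exponent for protocols without additional communication tends, as $\delta/V\to\infty$, to the number $\alpha$ in (4). For double integrators, $\alpha=1/2$.

The closest earlier ideas come from gradient clock synchronization. Fan and Lynch [9] and Lenzen, Locher and Wattenhofer [10] showed that the skew between neighboring clocks must grow with the network, and [10] determined it up to a constant factor. There the graph is undirected, each neighbor is observed separately, and a bound on the drift is known. We borrow their use of nested segments for lower bounds and of a hierarchy of potentials for upper bounds. Our agents see only one weighted sum on a directed graph, and our potentials come from an obstacle problem for the Laplacian. The propagation argument in Theorem 4.2 is related to [8]. Dead-zone adaptation is used in [1], [11].

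Note that partial-state coupling and unmatched disturbances are not considered.

### Preliminaries on graph theory

A weighted directed graph $\mathcal G$ has weights $a_{ij}\ge0$, with $a_{ii}=0$. Its Laplacian $L=[\ell_{ij}]$ is given by $(Lz)_i=\sum_ja_{ij}(z_i-z_j)$. Thus $(Lz)_i\ge0$ at a maximal entry of $z$, and $(Lz)_i\le0$ at a minimal entry. For vectors indexed by agents, $|z|$ is the maximum norm and inequalities are entrywise. The Euclidean norm is $\|\cdot\|$.

The limit $\Pi=\lim_{t\to\infty}e^{-Lt}$ is a stochastic matrix that projects onto $\ker L$. Let $H(\mathcal G)$ be the least constant such that
$$|z-\Pi z|\le H(\mathcal G)\,|Lz|\quad\text{for all }z.\tag{1}$$
With unit weights, the *path* $0\to1\to\dots\to N$ has $H(\mathcal G)=N$, and the directed *cycle* on $N$ nodes has $H(\mathcal G)\le N$.

A *filter of gain $c$* is a causal linear map that multiplies both the supremum and the limit superior of the norm of a bounded signal by at most $c$. Stable proper transfer functions, written in the variable $p$ and started from zero, are filters.

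## II. Problem formulation

Consider a MAS with agents
$$\dot x_i=Ax_i+Bu_i+Ew_i,\tag{2}$$
where agent $i$ measures
$$y_i=\zeta_i+v_i,\qquad \zeta_i=\sum_j\ell_{ij}x_j.\tag{3}$$

**Assumption 1.** $(A,B)$ is stabilizable and $\operatorname{Im}E\subset\operatorname{Im}B$.

The data $(x(0),w,v)$ are *$W$-admissible* if the signals are Borel measurable and $\|x_i(0)\|\le W$, $\|w_i(t)\|\le W$, $\|v_i(t)\|\le V$ for all $i$ and $t$.

A *protocol* is a deterministic causal map from the measurements to the inputs for which the closed loop has a unique solution on every interval $[0,T]$. It is *local* if $u_i$ depends only on $y_i$ and the same uniqueness holds for each subnetwork without incoming edges. It is *scale-free* if it is local and all agents on all graphs use the same map.

**Definition 1.** A protocol achieves *δ-level coherence* on $\mathcal G$ if, for every $W$ and all $W$-admissible data, there is a $T$ such that $\|\zeta_i(t)\|\le\delta$ for all $i$ and $t>T$. Its *effort* $U(\mathcal G,W)$ is the supremum of $\|u_i(t)\|$ over all $i$, all $t\ge0$ and all $W$-admissible data.

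**Problem 1.** Given $(A,B)$, $\delta$ and $V$, find a scale-free protocol that achieves δ-level coherence on every directed graph and whose effort grows as slowly as possible with $H(\mathcal G)$.

If $A$ has eigenvalues on the imaginary axis, let $r$ be the size of their largest Jordan block. We define
$$\alpha=\begin{cases}0&\text{if $A$ is Hurwitz,}\\ 1&\text{if $A$ has an eigenvalue with positive real part,}\\ 1-1/r&\text{otherwise.}\end{cases}\tag{4}$$
We also write $Z=(1+W)\max\{1,\max_i\ell_{ii}\}$.

## III. Protocol design

Both protocols below are staircases whose steps slide towards the origin. Suppose that agent $i$ has a scalar reading $y_i$ that differs from a true value $\sigma_i$ by at most $V$. Given $g>0$ and an integer $K\ge1$, put $\Delta=2V+2g$ and $d=KΔ+V+3g$. The step at a threshold $\theta>0$ is
$$\chi(y,\theta)=\operatorname{sign}(y)\min\{1,(|y|-\theta-V)^+/g\}.$$
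Whatever the noise, $\chi(y_i,\theta)$ is zero or has the sign of $\sigma_i$, and
$$|\sigma_i|\le\theta\ \Rightarrow\ \chi=0,\qquad |\sigma_i|\ge\theta+\Delta-g\ \Rightarrow\ |\chi|=1.\tag{5}$$
Given a spacing $\Lambda\ge\Delta$, the thresholds for $m=1,2,\dots$ are
$$\begin{aligned}\theta_{i,m}&=\max\{g,m\Lambda-\rho_i\}+\beta_i,&\beta_i&=\frac{|y_i(0)|}{1+t},\\ \dot\rho_i&=\frac{g\,b_i}{1+t},&\dot b_i&=(1-b_i)(|y_i|-\beta_i-d)^+-\frac{b_i}{1+t},\end{aligned}\tag{6}$$
with $\rho_i(0)=b_i(0)=0$. Clearly $0\le b_i\le1$, and therefore
$$\dot\theta_{i,m}\ge-\frac{\theta_{i,m}}{1+t},\qquad\theta_{i,m}\ge g,\qquad|\sigma_i(0)|\le\theta_{i,m}(0).\tag{7}$$

> **Protocol I** (single integrators: $A=0$, $B=E=1$, $\sigma_i=\zeta_i$).
>
> **Step 1. Choose the parameters.** Take $K\ge1$ with $\delta>2(K+1)V$. Set $g=\dfrac{\delta-2(K+1)V}{2K+4}$ and $\Lambda=\Delta$.
>
> **Step 2. Form the input.** With the thresholds (6), set $u_i=-\sum_{m\ge1}2^m\chi(y_i,\theta_{i,m})$.

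For general agents, Lemma 3 in the appendix provides filters $\mathcal F,\mathcal P,\mathcal R$. With $u_i=\mathcal P\hat u_i$, the signal $s_i=\mathcal Fx_i$ splits into *channels* of the following types:

- a *chain* $s=(\frac{d}{dt}+1)^{k-1}\xi$, $\ \xi^{(k)}=\hat u+\hat w$, with $k\le r$;
- a *lag* $\dot s=-s+\hat u+\hat w$;
- if $\alpha=1$, a single *vector channel* $\dot s=Gs+\hat u+\hat w$, with $G(p)$ stable and proper.

The filter $\mathcal R$ recovers $x_i$ from $s_i$ up to a vanishing term. Let $c_0$ bound the gains of $\mathcal F$ and $\mathcal R$, with the maximum norm on $s_i$.

> **Protocol II** (general agents, design parameter $\eta\in(0,1]$).
>
> **Step 1. Choose the parameters.** Set $\gamma=\eta/3$, $K=\lceil8/\gamma^2\rceil$ and $g=\delta/(4c_0(K+2))$. In $\chi$, $\Delta$ and $d$, replace $V$ by $g$, so that $\Delta=4g$. Set $\Lambda=(K+1)\Delta$ and
> $$h_m=2^{(1+\gamma)^m},\qquad S_m=h_m^{\alpha+\gamma},\qquad\kappa_m=h_m^{\alpha-1}.$$
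>
> **Step 2. Choose the filters.** For a chain of length $k$, set $P_m(p)=\big(\frac{p+\kappa_m}{p+1}\big)^{k-1}$. For the other channels, set $P_m=1$.
>
> **Step 3. Form the input.** Treat each scalar component of $\mathcal F(\zeta_i+v_i)$ as a reading $y_i$ with its own thresholds (6). The corresponding input is
> $$\hat u_i=\sum_{m\ge1}P_m\nu_{i,m},\qquad\nu_{i,m}=-S_m\sum_{j=0}^{K-1}\chi(y_i,\theta_{i,m}+j\Delta).$$

In both protocols, only finitely many steps are active on a bounded set of states. The closed loop, written in the channel variables for Protocol II, therefore has unique local solutions. We have the following theorems.

**Theorem 1.** *Consider single integrators, with $K\ge1$ and $\delta>2(K+1)V$. Protocol I achieves δ-level coherence on every directed graph. With $H=\max\{2,H(\mathcal G)\}$,*
$$U(\mathcal G,W)\le CZ^3(H\log H)^{1/K},$$
*where $C$ depends only on $K,\delta,V$.*

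**Theorem 2.** *Let Assumption 1 hold, and let $\eta\in(0,1]$ and $\delta>0$ satisfy $\delta\ge300c_0^2V/\eta^2$. Protocol II achieves δ-level coherence on every directed graph, and for $W$-admissible data*
$$U(\mathcal G,W)\le C\bar H^{\alpha+\eta},\qquad\sup_{i,t}\|\zeta_i(t)\|\le C\big(Z+\log\log(\bar H+2)\big).$$
*Here $\bar H=\max\{H(\mathcal G),Z^{72/\eta^2}\}$, and $C$ depends only on $A,B,E,\delta,\eta$. If $A$ is Hurwitz, one can take $\bar H=Z^{72/\eta^2}$.*

**Remark 1.** The proofs show that $\rho_i$ and $b_i$ remain bounded. Protocol II contains infinitely many filters $P_m$, but only $O(\log\log(\bar H+2))$ of them are ever excited. Both theorems include the noise-free case $V=0$.

*Proof of Theorems 1 and 2.* We fix a level $M\ge1$, which is used only in the analysis. Let $[0,T)$ be the maximal interval on which the solution exists and
$$|\sigma_i|<\theta_{i,M}+K\Delta+g\tag{8}$$
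for all agents and all components of the channel under consideration. By (7), $T>0$. By Lemma 2 below, on this interval
$$\theta_{i,m}=\theta_{i,M}+(m-M)\Lambda\quad\text{for }m\ge M.\tag{9}$$
We will show that the inputs are bounded on $[0,T)$ and, using Lemma 1 below, that $|\sigma_i|\le\theta_{i,M}+K\Delta+g/2$ there. This forces $T=\infty$. Since $\dot\sigma_i$ will also be bounded, Lemma 2 then yields
$$\limsup_{t\to\infty}|\sigma_i|\le(K+1)\Delta+g.\tag{10}$$

*Protocol I.* By (5), (8) and (9), the steps with $m>M+K$ are inactive. Hence $|u_i|\le2^{M+K+1}$. By (5), (7) and (9), Lemma 1 applies with
$$\nu=u,\quad\theta_i=\theta_{i,M},\quad R_k=2^{M+k}-2,\quad S=2^M,\quad D=Z,$$
provided that $\varepsilon=5Z2^{-M}\le g/(2\Delta)$.

From (8) we have $|\sigma|\le C_1(M+Z)$. By (1), the last term of (12) is then at most $2C_1Z\varepsilon^KH(M+Z)$. Choose the least $M$ with $2^M\ge C_2Z^3(H\log H)^{1/K}$, where $C_2\ge2$. Then $M+Z\le C_3(1+\log C_2)Z\log H$, so this term is at most
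$$2C_1C_3\,5^K(1+\log C_2)/C_2^K.$$
The constants $C_1,C_3$ do not depend on $C_2$. For large $C_2$, the term is at most $g/2$ and the condition on $\varepsilon$ holds. Finally, the right side of (10) equals $2(K+1)V+(2K+3)g<\delta$. This proves Theorem 1.

*Protocol II.* Here $\sigma=Ls$, because the same linear filter $\mathcal F$ is used by all agents. Since $K+2\le75/\eta^2$, the noise on each reading is at most $c_0V\le g$. Below, $C$ denotes constants that depend only on $A,B,E,\delta,\eta$. Let $M$ be the least integer $M\ge M_0$ with $h_M\ge\bar H$, where $M_0$ is a large constant of the same kind. Write $h=h_M$ and $\kappa=\kappa_M$.

By (5), (8) and (9), $\nu_{i,m}=0$ for $m>M$. Moreover, $|\sigma|\le C(M+Z)\le CMZ$. We claim that each component satisfies
$$\dot\sigma=L(\nu_M+\tilde w),\qquad|\tilde w|\le D:=CMZ\,h^\alpha h_{M-1}^\gamma.\tag{11}$$

For a chain, the Laplace transforms satisfy
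$$p^ks=(p+1)^{k-1}(\hat u+\hat w)+\pi(p).$$
The polynomial $\pi$ has degree at most $k-1$, its coefficients are bounded by $CW$, and its coefficient of $p^{k-1}$ is $s(0)$. We divide by $(p+\kappa)^{k-1}$ and use
$$\frac{p^k}{(p+\kappa)^{k-1}}=p-\kappa G_k(p/\kappa),\qquad G_k(z)=z-\frac{z^k}{(z+1)^{k-1}},$$
where $G_k$ is stable and proper. This gives
$$\dot s=\nu_M+\sum_{m<M}P_M^{-1}P_m\nu_m+P_M^{-1}\hat w+e+\kappa G_k(p/\kappa)s,$$
where $e$ comes from $\pi$ and satisfies $|e|\le CW\kappa^{1-k}$. We estimate the terms as follows.

- The gain of $P_M^{-1}P_m$ is $(\kappa_m/\kappa)^{k-1}\le(h/h_m)^\alpha$. Hence the sum is at most $MKh^\alpha h_{M-1}^\gamma$.
- The gain of $P_M^{-1}$ is $\kappa^{1-k}\le h^\alpha$. Hence the next two terms are at most $CWh^\alpha$.
- After multiplication by $L$, we may replace $s$ by $s-\Pi s$ in the last term. The gain of $G_k(p/\kappa)$ does not depend on $\kappa$. By (1), this term is at most $C\kappa hMZ=CMZh^\alpha$.

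This proves (11) for chains. For the other channels, $\sum_{m<M}\nu_m$ obeys the same bound as the sum above. For the vector channel, $|G(s-\Pi s)|\le CMZh$, which suffices because $\alpha=1$. For a lag, all $\nu_{i,m}$ are nonpositive at a maximal entry of $s$ and nonnegative at a minimal entry. Hence $|s|\le CW$, and we include $-s$ in $\tilde w$. Thus (11) holds in all cases.

Define $\tilde s$ by $\dot{\tilde s}=\nu_M+\tilde w$ and $\tilde s(0)=s(0)$. Then $L\tilde s=\sigma$, so $|\tilde s-\Pi\tilde s|\le CMZh$. For a lag, $\tilde s=s$ and this bound holds without (1). This gives the claim for Hurwitz $A$, which has only lags.

We apply Lemma 1 to $\tilde s$ with $\theta_i=\theta_{i,M}$, $R_k=kS_M$ and $S=S_M$. We have $h_{M-1}^\gamma/h^\gamma\le h^{-\gamma^2/2}$ and $Z\le h^{\gamma^2/8}$. For large $M_0$, also $CM\le h^{\gamma^2/8}$. Therefore
$$\varepsilon=5D/S_M\le h^{-\gamma^2/4},\qquad\varepsilon^K\le h^{-2}.$$
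The last term of (12) is at most $CMZ^2h^{-1}\le h^{-1/2}$. For large $M_0$ this is at most $g/2$, and $\varepsilon\le g/(2\Delta)$.

Hence $T=\infty$ and (10) holds. By Lemma 3, $\zeta_i-\mathcal R\sigma_i$ tends to zero and is bounded by $CZ$. Thus
$$\limsup_{t\to\infty}\|\zeta_i\|\le c_0\big((K+1)\Delta+g\big)<\delta,\qquad\|\zeta_i\|\le C(M+Z).$$
The gain of $P_m$ is at most $2^{k-1}$, so $\|u_i\|\le C\sum_{m\le M}S_m\le Ch^{\alpha+\gamma}$. Minimality of $M$ gives $h\le C\bar H^{1+\gamma}$ and $M\le C\log\log(\bar H+2)$. Since $(1+\gamma)(\alpha+\gamma)\le\alpha+\eta$, Theorem 2 follows. ∎

The first lemma is the core of the argument. It shows that each step of the staircase reduces the excess disagreement by a factor $\varepsilon$, on any directed graph.

**Lemma 1.** *Let $x:[0,T]\to\mathbb R^N$ be Lipschitz, with $\dot x=\nu+w$, $|x(0)|\le D$ and $|w|\le D$. Put $\sigma=Lx$. Let $\theta_i$ be Lipschitz functions satisfying (7), and let $0\le R_0<\dots<R_K$ have increments at least $S$. Assume that*

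1. *$\nu_i\le0$ if $\sigma_i\ge0$, and $\nu_i\ge0$ if $\sigma_i\le0$;*
2. *$|\sigma_i|\le\theta_i+k\Delta$ implies $|\nu_i|\le R_k$, for $0\le k\le K$;*
3. *$|\sigma_i|\ge\theta_i+k\Delta-g$ implies $|\nu_i|\ge R_k$, for $1\le k\le K$.*

*If $\varepsilon=5D/S\le g/(2\Delta)$, then on $[0,T]$*
$$|\sigma_i|\le\theta_i+K\Delta+2\ell_{ii}\,\varepsilon^K\sup_{[0,T]}|x-\Pi x|.\tag{12}$$

*Proof.* By symmetry it suffices to bound $\sigma_i$ from above. Note that $\varepsilon\le1/4$. Condition 1, applied at the extreme entries of $x$, gives $|x(t)|\le D(1+t)$.

*The obstacle problem.* Put $\theta^k=\theta+k\Delta\mathbf 1$. Call $z$ *feasible* at time $t$ if $z\le x(t)$ and $Lz\le\theta^k(t)$. The feasible set is closed, is bounded above and contains $(\min_jx_j)\mathbf 1$. It is also closed under entrywise maxima, because the off-diagonal entries of $L$ are nonpositive. It therefore has a greatest element $z^k(t)$, and $|z^k|\le D(1+t)$. We have
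$$z_i^k<x_i\ \Rightarrow\ (Lz^k)_i=\theta_i^k,\qquad z_i^k=x_i\ \Rightarrow\ \sigma_i\le\theta_i^k.\tag{13}$$
If the first implication failed, we could increase $z_i^k$. The second follows from $(L(x-z^k))_i\le0$.

The function $z^k$ is Lipschitz. Indeed, for times $t,t'$ put $\lambda=\min\{1,\min_j\theta_j^k(t')/\theta_j^k(t)\}$. Then $1-\lambda=O(|t-t'|)$, and
$$\lambda z^k(t)+\big((1-\lambda)\min_jx_j(t)-|x(t')-x(t)|\big)\mathbf 1$$
is feasible at $t'$. The same holds with $t$ and $t'$ exchanged.

*The speed of $z^k$.* Fix a time at which $x,\theta,z^k$ are differentiable and the hypotheses hold. Put $f=\dot z^k+z^k/(1+t)$ and $I=\{i:z_i^k<x_i\}$. For $i\in I$, the equality in (13) holds at all nearby times. By (7), $(Lf)_i\ge0$, while $(Lz^k)_i>0$. Hence, for every $\mu>0$, the minimum of $f+\mu z^k$ is attained outside $I$. Letting $\mu\to0$, we see that $f$ has a minimal entry outside $I$.

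For $i\notin I$, the nonnegative function $x_i-z_i^k$ vanishes at this time, so its derivative is zero. By (13) and conditions 1 and 2, $\dot z_i^k=\dot x_i\ge-R_k-D$. Thus $f\ge-(R_k+2D)\mathbf 1$, and
$$\dot z_i^k\ge-R_k-3D\quad\text{for all $i$ and almost all $t$.}\tag{14}$$

*Contraction.* Put $\psi^k=x-z^k$ and $B_k=\sup_{[0,T]}|\psi^k|$. Then $\psi^k\ge\psi^{k+1}\ge0$ and $\psi^k(0)=0$. For $k<K$, consider
$$\Gamma(t)=\max_i\big(\psi_i^{k+1}+\varepsilon\psi_i^k\big).$$
Suppose that $\Gamma(t)>\varepsilon B_k$, and let $i$ attain the maximum. Then $\psi_i^k\ge\psi_i^{k+1}>0$, and (13) gives
$$0\le\big(L(\psi^{k+1}+\varepsilon\psi^k)\big)_i=(1+\varepsilon)\sigma_i-\theta_i^{k+1}-\varepsilon\theta_i^k.$$
Hence $\sigma_i\ge\theta_i^{k+1}-\varepsilon\Delta\ge\theta_i^{k+1}-g>0$, and so $\nu_i\le-R_{k+1}$. By (14), at almost every such time,
$$\begin{aligned}\dot\Gamma&\le(1+\varepsilon)(D-R_{k+1})+(R_{k+1}+3D)+\varepsilon(R_k+3D)\\&\le4(1+\varepsilon)D-\varepsilon S\le0.\end{aligned}$$
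Since $\Gamma(0)=0$, we obtain $\Gamma\le\varepsilon B_k$ throughout. Therefore $B_{k+1}\le\varepsilon B_k$.

The vector $\Pi x-|x-\Pi x|\mathbf 1$ is feasible for $k=0$, so $B_0\le2\sup|x-\Pi x|$. Finally,
$$\sigma_i=(Lz^K)_i+(L\psi^K)_i\le\theta_i^K+\ell_{ii}B_K,$$
which proves (12). ∎

The second lemma shows that the adaptation stays bounded and delivers the required accuracy.

**Lemma 2.** *If (8) holds on $[0,T)$, then $\rho_i\le M\Lambda-g$ and (9) hold there. If also $T=\infty$ and $\dot\sigma_i$ is bounded, then (10) holds.*

*Proof.* Put $\phi_i=(|y_i|-\beta_i-d)^+$. The function $\rho_i+gb_i$ starts at zero and has derivative $g(1-b_i)\phi_i$. Whenever it is at least $M\Lambda-g$, we have $\theta_{i,M}\le2g+\beta_i$. Then (8) gives $|y_i|\le\beta_i+d$, so $\phi_i=0$. Hence $\rho_i+gb_i\le M\Lambda-g$, and (9) follows.

If $T=\infty$, the nondecreasing functions $\rho_i$ and $\rho_i+gb_i$ converge, and so does $b_i$. Its limit is zero because $\int_0^\infty b_i/(1+t)\,dt<\infty$. Thus $\phi_i$ is integrable. The smaller function $(|\sigma_i|-V-\beta_i-d)^+$ is integrable and uniformly continuous, so it tends to zero. Since $d+V=(K+1)\Delta+g$, we obtain (10). ∎

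## IV. Lower bounds

In this section $V,W>0$. Protocols may depend on the graph and may differ between agents. Unless they are said to be local, they may also be centralized. We write $U=U(\mathcal G,W)$.

**Theorem 3.** *Consider single integrators, with an integer $K\ge0$ and $\delta<2(K+2)V$. Choose $\mu\in(0,1/2]$ with $(K+2)(2-3\mu)V>\delta$. Suppose that a protocol achieves δ-level coherence on the cycle with $N\ge1/\mu$ nodes. If $K=0$, some $W$-admissible data produce an unbounded input. If $K\ge1$, then*
$$U\ge\tfrac14\mu W\big((\mu N)^{1/K}-1\big).$$

**Theorem 4.** *Let $(A,B)$ be stabilizable and $\operatorname{Im}E=\operatorname{Im}B$. Suppose that a protocol achieves δ-level coherence on $\mathcal G$. There are constants $c,N_0>0$, independent of the protocol and the graph, such that the following hold.*

1. *If $\alpha=1$, then $U\ge cH(\mathcal G)$ for every graph.*
2. *If $0<\alpha<1$, the protocol is local, and $\mathcal G$ is the path with $N\ge N_0$, then $U\ge cN^\alpha$.*
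3. *If $\alpha=0$, $A$ is not Hurwitz, and $\mathcal G$ is the cycle with $N\ge N_0$, then $U\ge cN^{1/K}$. Here $K=\lceil c_1\delta/V\rceil$, and $c_1$ depends only on the agent model.*

**Remark 2.** Theorems 1 and 3 give the same exponent for $2(K+1)V<\delta<2(K+2)V$. Theorem 3 uses the requirement, taken from [1], that one protocol must handle disturbances of every size. Under the assumptions of Theorem 4 and for large $\delta/V$, Theorems 2 and 4 also show that the effort can be bounded over all graphs with $\ell_{ii}\le1$ exactly when $A$ is Hurwitz.

Both proofs use the following observation. Let $(x,u)$ be the solution for data $(x(0),w,v)$, and let $\dot e_i=Ae_i+E\tilde w_i$. Then $(x+e,u)$ is the solution for the data
$$\big(x(0)+e(0),\ w+\tilde w,\ v-(L\otimes I)e\big),$$
because the measurements are unchanged. We call this *hiding* $e$.

*Proof of Theorem 3.* On the cycle, $\zeta_i=x_i-x_{i-1}$. The *slope* of an arc $I$ of $n$ consecutive nodes is $n^{-1}\sum_{i\in I}\zeta_i$. There is a vector $z^I$ with $|z^I|\le n$ and $Lz^I=\mathbf 1_I-(n/N)\mathbf 1$.

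For $n\le\mu N$, a *stage of size $n$* extends any admissible history from a time $t_0$ by $T=2Vn/W$. First consider the nominal continuation
$$w=0,\qquad v_i=V(1-2n/N).$$
Next select an arc $I$ of $n$ nodes, based on the nominal state at $t_0+T$, and hide $e=2Vz^I(t-t_0)/T$. The disturbance is at most $W$. The noise moves linearly to $-V$ on $I$ and to $V$ outside $I$, so it is admissible. The final slope of $I$ exceeds its nominal value by $2V(1-n/N)\ge2V(1-\mu)$.

For $K\ge1$, assume $U<\infty$, put $q=\lfloor4U/(\mu W)\rfloor+1$, and suppose that $q^K\le\mu N$. For $K=0$, put $q=1$. We run stages of sizes $q^K,q^{K-1},\dots,1$.

Since $\sum_i\zeta_i=0$, in the first stage we can select an arc with nonnegative nominal slope. In a later stage of size $n$, the previously selected arc has $qn$ nodes. Its nominal slope drops by at most $2UT/(qn)\le\mu V$. We divide it into $q$ arcs and select one with the largest nominal slope. After the last stage, some agent satisfies
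$$\zeta_i\ge(K+1)(2-3\mu)V.$$
We then *pause* for two time units, with $w=0$ and $v_j=V(1-2/N)$ for all $j$. Repeating this procedure forever defines $W$-admissible data.

Suppose that the input along this solution is bounded by some $U'$, as is the case for $K\ge1$. Choose $T'\in(0,1]$ with $2U'T'\le\mu V$. At the start of each pause, hide $2Vz^{\{i\}}$ multiplied by a tent function that rises from $0$ to $1$ and returns to $0$, taking time $T'$ each way. The new data are admissible with the bound $\max\{W,2V/T'\}$. At the top of every tent,
$$\zeta_i\ge(K+2)(2-3\mu)V>\delta,$$
which contradicts Definition 1. Hence the input is unbounded if $K=0$. If $K\ge1$, then $q^K>\mu N$, which gives the stated bound. ∎

*Proof of Theorem 4.* We may assume $U<\infty$.

*Part 1.* Let $f^*A=\lambda f^*$ with $\operatorname{Re}\lambda>0$ and $\|f\|=1$. Put $X_i=f^*(x_i-\sum_j\Pi_{ij}x_j)$. By coherence and (1), $X_i$ is bounded. If $w=0$, then $|\dot X_i-\lambda X_i|\le2\|B\|U$, and boundedness forces
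$$|X_i(t)|\le2\|B\|U/\operatorname{Re}\lambda\quad\text{for all }t.\tag{15}$$
Choose a real $x^\circ$ in the exponentially unstable subspace of $A$ with $f^*x^\circ\ne0$ and $\|e^{At}x^\circ\|\le1$ for $t\le0$. Choose $z$ with $|Lz|\le1$ and $|z-\Pi z|=H(\mathcal G)$.

Starting from zero data, hide $e_i=Vz_ie^{A(t-T)}x^\circ$ on $[0,T]$, and use zero noise afterwards. These data are $W$-admissible for large $T$. At time $T$, some $X_i$ has changed by $VH(\mathcal G)|f^*x^\circ|$. Applying (15) to both solutions gives the claim.

*Part 2.* Let $\lambda$ be an imaginary eigenvalue with a Jordan block of size $r$, and let $P_\lambda$ be its spectral projection. The reachable subspace contains $\operatorname{Im}P_\lambda$, so $(A-\lambda I)^{r-1}P_\lambda E\ne0$. Hence $\int_0^T\|e^{At}E\|\,dt\ge cT^r$ for large $T$. Matching the sign of one entry of $e^{At}E$ gives a disturbance bounded by $W$ whose response after time $T$ has norm at least $c'WT^r$.

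Put $\tau=\min\{1,V/(C(U+W))\}$. Here $C$ is chosen so that two trajectories of (2) from the same state, with inputs bounded by $U$ and disturbances bounded by $W$, differ by at most $V$ for a time $\tau$.

Take any admissible history up to a time $t_0$, and put $t_i=t_0+i\tau$. We compare two continuations and denote their difference by $e$. The first has $w=v=0$. In the second, only agent $0$ is disturbed, by the disturbance above with $T=N\tau$. Its noise is $v_0=0$ and, recursively, $v_i=e_{i-1}$ on $[t_0,t_i]$ and $v_i=0$ afterwards.

If $e_{i-1}=0$ up to $t_{i-1}$, then $\|e_{i-1}\|\le V$ up to $t_i$, so $v_i$ is admissible. This noise cancels $e_{i-1}$ in the measurement of agent $i$. By locality and uniqueness, $e_i=0$ up to $t_i$. By induction, $e_N(t_N)=0$. Agent $0$ has the same input in both continuations, so $\|e_0(t_N)\|\ge c'W(N\tau)^r$ when $N\tau$ is large.

Now $\sum_i\zeta_i=x_N-x_0$. If $\|e_0(t_N)\|>2N\delta$, one of the continuations has $\|\zeta_i(t_N)\|>\delta$ for some $i$. Repeating this forever would contradict Definition 1. Hence $N\tau\le C'N^{1/r}$. Since $r\ge2$, for large $N$ we obtain $\tau<1$ and $U\ge cN^{1-1/r}$.

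*Part 3.* Here $e^{At}$ is bounded for $t\ge0$. Let $f^*A=\mathrm i\omega f^*$ with $\|f\|=1$, where $f$ is real if $\omega=0$. Stabilizability gives $f^*E\ne0$. We define slopes using $\operatorname{Re}(e^{-\mathrm i\omega t}f^*\zeta_i)$.

On any interval of length $T\ge1$, take a disturbance of constant norm aligned with $\operatorname{Re}(e^{-\mathrm i\omega t}f^*E)$. After scaling, its norm is at most $CV/T$, and its response $e^\circ$ satisfies $\|e^\circ\|\le V$. At the end of the interval, $\operatorname{Re}(e^{-\mathrm i\omega t}f^*e^\circ)\ge\beta V$, where $\beta>0$ depends only on the agent model.

We run the stages from the proof of Theorem 3 with nominal data $w=v=0$, durations $n\tau$ where $\tau=\max\{1,CV/W\}$, and hidden signals $z_i^Ie^\circ$. A stage of size $n\le N/2$ gains at least $\beta V/2$ and loses at most $2\|B\|U\tau/q$. Take
$$q=\lfloor8\|B\|U\tau/(\beta V)\rfloor+1,\qquad K=\lceil4\delta/(\beta V)\rceil.$$
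If $q^K\le N/2$, then $K+1$ stages produce $\|\zeta_i\|>\delta$ from any history, and we can repeat them forever. Hence $q^K>N/2$, which gives the claim. ∎

## V. Examples

The following values are consequences of the theorems, with $V>0$.

### A. Dependence on the accuracy

For single integrators, the optimal worst-case effort is as follows, up to a logarithmic factor.

| $\delta/V$ | $(0,4)$ | $(4,6)$ | $(6,8)$ | $(8,10)$ |
|---|---|---|---|---|
| Effort | infinite | $H$ | $H^{1/2}$ | $H^{1/3}$ |

### B. Dependence on the agent model

For $E=B$ and local protocols, the optimal exponent has the following limits as $\delta/V\to\infty$.

| Agent | Exponent |
|---|---|
| Single integrator, harmonic oscillator | $0$ |
| Double integrator, with or without actuator lag | $1/2$ |
| Triple integrator (the example of [1]) | $2/3$ |
| Linearized inverted pendulum | $1$ |

In particular, consider $N$ double integrators that each measure only their state relative to their predecessor. Coherence at a fixed level requires accelerations of order at least $\sqrt N$. For $\delta\ge300c_0^2V/\eta^2$, Protocol II achieves it with accelerations of order $N^{1/2+\eta}$, without knowing $N$.

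## VI. Conclusion

Scale-free δ-level coherence is achievable under bounded measurement noise for every stabilizable agent with full-state coupling and matched disturbances, provided that $\delta$ is a sufficiently large multiple of the noise bound. We found the limiting growth exponent of the required inputs. For single integrators, we found the accuracy threshold and the exponent at every level above it other than the even multiples of $V$. Those boundary levels remain open, as do the logarithmic factor in Theorem 1 and the exact dependence on $\delta/V$ for higher-order agents.

## Appendix

We use that the stable proper real rational functions form a principal ideal domain [12]. Consequently, a square matrix over this ring has a Smith form $U_1\operatorname{diag}(\varphi_j)U_2$, where $U_1,U_2$ and their inverses are stable and proper. The last step of the proof uses generalized sampled-data holds, as in [13].

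**Lemma 3.** *Under Assumption 1, there are filters $\mathcal F,\mathcal P,\mathcal R$, depending only on $(A,B)$, with the following properties for $W$-admissible data. If $u=\mathcal P\hat u$, then $s=\mathcal Fx$ consists of channels as listed in Section III. Their initial states and disturbances are bounded by $CW$. The signal $x-\mathcal Rs$ is bounded by $CW$ and tends to zero. If $A$ is Hurwitz, all channels are lags.*

*If $\alpha<1$ and $A$ has nonzero imaginary eigenvalues, some chains evolve in their own times $\tau_j(t)$. These are the same for all agents and satisfy $|\tau_j-t|\le1$. For such a chain, Protocol II is run in the time $\tau_j$.*

*Proof.* We drop the agent index. If $B=0$, no channel is needed. Otherwise, after removing redundant inputs and changing coordinates, we may assume that $B=\binom0I$ and $x=(x^1,x^2)$.

*The vector channel.* The pair $(A_{11},A_{12})$ is stabilizable. Choose $F$ such that $A_0=A_{11}-A_{12}F$ is Hurwitz, and put $s=x^2+Fx^1$. Then $\dot x^1=A_0x^1+A_{12}s$, so $x$ is a filter of $s$ plus a decaying term. Substitution gives
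$$\dot s=Gs+u+w^1,$$
with $G$ stable and proper and $\|w^1\|\le CW$. If $\alpha=1$, we stop here.

*Decoupling.* Let $\alpha<1$ and $\Phi=(pI-G)/(p+1)$. Then $\Phi(\infty)=I$ and
$$\Phi^{-1}=(p+1)\,(F\ \ I)\,(pI-A)^{-1}B.$$
The poles of $\Phi^{-1}$ in the closed right half plane are imaginary and have order at most $r$. In the Smith form of $\Phi$, we can therefore take $\varphi_j=a_j(p)/(p+1)^{k_j}$. Here $a_j$ is monic of degree $k_j$ and has only imaginary roots, each of multiplicity at most $r$.

Replace $s$ by $U_2s$, and put $u=U_1u'$. Each component satisfies
$$(p+1)\varphi_js_j=u_j'+w_j'+s_j(0)$$
in the Laplace domain. The signal $w'$ includes the decaying terms caused by the initial state and is bounded by $CW$.

If $k_j=0$, this is a lag, and this is the only case when $A$ is Hurwitz. Otherwise, $\xi=(p+1)^{1-k_j}s_j$ satisfies $a_j(\frac d{dt})\xi=u_j'+w_j'$. Its state $(\xi,\dots,\xi^{(k_j-1)})$ is a filter of $s_j$, and $s_j$ is a linear function of this state. If $a_j=p^{k_j}$, we have a chain.

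*Nonzero imaginary roots.* Write such a component in companion form as
$$\dot x=A_cx+b\mu,\qquad\mu=u'+w',\qquad\|b\|=1.$$
By the real Jordan form, $RA_cR^{-1}=J+\Omega$ for some invertible $R$. Here $J=\operatorname{diag}(J_1,\dots,J_l)$ consists of nilpotent Jordan blocks of size at most $r$, and $\Omega$ is skew-symmetric and commutes with $J$.

Divide each unit interval into $l$ equal slots. Let $\tau_j(0)=0$, with $\dot\tau_j=l$ in the $j$th slot and $\dot\tau_j=0$ in the others. Put
$$Q=\operatorname{diag}\big(e^{J_j(\tau_j-t)}\big)e^{-\Omega t}R,\qquad\hat J=\operatorname{diag}(\dot\tau_jJ_j),\qquad\hat b=\operatorname{col}(\dot\tau_j\mathbf e_j),$$
where $\mathbf e_j$ is the last unit vector of block $j$. The matrices $Q$, $Q^{-1}$ and $\dot Q$ are bounded, and $z=Qx$ satisfies $\dot z=\hat Jz+Qb\mu$.

The controllability Gramians of $(\hat J,Qb)$ and $(\hat J,\hat b)$ on $[n,n+1]$ are positive definite, uniformly in the integer $n$. Hence there is a bounded row vector $h(t)$ such that the input $h(t)e_0$ steers any state $e_0$ at time $n$ to zero at time $n+1$. We choose it to do so through $Qb$ for even $n$, and through $\hat b$ for odd $n$. Relate $\mu$ to a new input $\hat\mu$ by
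$$\dot e=\hat Je+Qb\mu-\hat b\hat\mu,\qquad\mu=\hat\mu+h(t)e(\lfloor t\rfloor),\qquad e(0)=0.$$
Eliminating either input gives
$$\dot e=\hat Je+Qb\,h\,e(\lfloor t\rfloor)+(Qb-\hat b)\hat\mu=\hat Je+\hat b\,h\,e(\lfloor t\rfloor)+(Qb-\hat b)\mu.$$
In each form, the free response is annihilated during every second unit interval. Thus $e(t)$ is an integral of $\hat\mu$, and also of $\mu$, over $[(t-3)^+,t]$. Both kernels have uniformly bounded size and variation in the integration variable. In particular, the map $\mathcal P_0:\hat\mu\mapsto\mu$ and its inverse are filters.

Put $u'=\mathcal P_0\hat u$ and $\hat z=z-e$. Then
$$\dot{\hat z}=\hat J\hat z+\hat b\hat\mu,\qquad\hat\mu=\hat u+\mathcal P_0^{-1}w'.$$
Block $j$ of $\hat z$ is frozen outside its slots. In the time $\tau_j$ it is a chain of integrators, driven by the values of $\hat u$ in those slots.

Finally, we have
$$\mu=b^{\mathsf T}(\dot x-A_cx),\qquad\hat\mu=l^{-2}\,\hat b^{\mathsf T}(\dot{\hat z}-\hat J\hat z).$$
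Integration by parts therefore expresses $e$ as a finite-memory filter of $x$, and also of $\hat z$. Hence $\hat z=Qx-e$ is a filter of $x$, and $x=Q^{-1}(\hat z+e)$ is a filter of $\hat z$. The output of each chain is a linear function of its state, and the state is a filter of that output plus a decaying term bounded by $CW$. Composing these maps gives $\mathcal F$, $\mathcal P$ and $\mathcal R$. ∎
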